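\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Convergence of Stochastic Gradient\\ Langevin Dynamics in the Lazy Training Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

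\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) models stochastic gradient descent by a diffusion with state-dependent noise. Oberweis and Cayci showed that, under a curvature condition, its expected optimality gap decays exponentially while training remains lazy. We prove this theorem, with the same assumptions, rate and constant, by one application of It\^o's formula to the gap itself. The logarithmic transform and the exponential martingale of the earlier proofs are not needed. The same computation (i) improves the bound on the probability of ever leaving the lazy regime from $\cO(\alpha^{-1})$ to $\cO(\alpha^{-2})$, where $\alpha$ is the output scale, and (ii) bounds the expected gap of the unstopped process when the curvature condition holds everywhere. An example shows that the last bound fails if the condition holds only near the initialization.
\end{abstract}

\section{Introduction}

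A model whose output is multiplied by a large factor $\alpha$ can fit its training data while its parameters barely move. \citet{chizat} called this lazy training and analyzed it for gradient flow. \citet{oc} extended the analysis to a diffusion model of stochastic gradient descent (SGD). Their main result, Theorem 1 of their paper, gives exponential decay of the expected optimality gap until the parameters leave a ball around the initialization. Their Theorems 2 and 3 build on it to treat the exit probability and the unstopped process.

In this work, we give a direct proof of the main theorem and then carry the argument through the other two. Our theorems are numbered as theirs. The contributions are as follows.
\begin{itemize}
\item \textbf{Exponential convergence from one inequality:} The curvature condition says exactly that the It\^o correction to the gap uses up at most half of the guaranteed descent. Integrating this inequality proves the main theorem (Theorem~\ref{th:main}).

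\item \textbf{A sharper bound on leaving the lazy regime:} Halving the exponential weight in the same computation bounds the displacement in mean square, so the exit probability is $\cO(\alpha^{-2})$ (Theorem~\ref{th:exit}). The noise estimate needed here was previously assumed or drawn from interpolation. We derive it from the curvature condition (Lemma~\ref{lem:noise}).

\item \textbf{A corrected $L^1$ bound:} Theorem 3 of \citet{oc} assumes the curvature condition on a ball, but its proof also uses the condition outside that ball. Under the local assumption alone the statement is false (Appendix~\ref{app:example}). Under the global one, we prove it on every bounded time interval, with error $\cO(\alpha^{-1})$ in place of $\cO(\alpha^{-1/q})$, $q>1$ (Theorem~\ref{th:L1}).
\end{itemize}

\subsection{Related Work}

\textbf{Convergence in the kernel regime.} The deterministic theory rests on the fact that the neural tangent kernel stays positive definite near the initialization \citep{jacot,du,chizat}. \citet{chatterjee} confines gradient flow to a ball by bounding its length under a local Polyak--{\L}ojasiewicz inequality. \citet{oymak} prove confinement with high probability for discrete SGD on nonlinear least squares.

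\medskip\noindent
\textbf{Convergence of continuous-time SGD.} The closest works are \citet{ln} and \citet{oc}, the second of which adapts the method of the first. Both apply It\^o's formula to the logarithm of the gap and express the gap through an exponential martingale. Both then estimate the drift and noise parts of the displacement separately, a decomposition that we keep. Appendix~\ref{app:comparison} compares the proofs.

\medskip\noindent
\textbf{Stochastic Lyapunov functions.} Passing from a generator inequality to exponential decay of a stopped process is a classical method \citep{kushner,khasminskii}, and we claim no novelty for it. \citet{orvieto} use Lyapunov functions for diffusion models of SGD, and \citet{schertzer} do so for linear least squares. \citet{tsipory} apply It\^o's formula directly to the loss of a network trained with isotropic noise and obtain convergence to a positive floor. For Theorem~\ref{th:main}, our contribution is the observation that the assumptions of \citet{oc} already make the gap such a Lyapunov function.

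\medskip\noindent
\textbf{Structure of the gradient noise.} Bounds on the noise in terms of the loss are studied by \citet{wojtowytsch}, and the alignment of the noise with directions of high curvature by \citet{wangwu}. Lemma~\ref{lem:noise} uses an elementary form of this alignment.

\subsection{Notation}

We write $\|\cdot\|$ for Hilbert space norms and the induced operator norms, $Dh$ for the Jacobian of $h$, and $D^Th$ for its adjoint. The symbol $\Lip(\cdot)$ denotes a Lipschitz constant, which we take to be positive. Finally, $s\wedge t=\min\{s,t\}$, and $\one_A$ is the indicator of an event $A$.

\section{Problem Setup and the Langevin Model}

\subsection{Problem Setting}

The setting is that of \citet{oc}. A smooth model $h:\bR^p\to\bF$ takes values in a Hilbert space. A smooth loss $\ell(x,y)$, with $y\in\bF$, and a distribution of data points $x$ define the risk $R(y)=\bE_x[\ell(x,y)]$, which is also assumed smooth. Gradients of $\ell$ are taken in $y$. The assumptions below make $R$ strongly convex, so it has a unique minimizer $h^\star$. For an output scale $\alpha>0$, put
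\[
\bar R:=R-R(h^\star),\qquad f(\omega):=\bar R(\alpha h(\omega)),\qquad g(\omega):=D^Th(\omega)\nabla R(\alpha h(\omega)).
\]
Thus $f\ge0$ is the optimality gap and $\nabla f=\alpha g$. The initialization satisfies $h(\omega_0)=0$, so $f_0:=f(\omega_0)$ does not depend on $\alpha$. All probabilities and expectations are conditional on $\omega_0$.

\subsection{Lazy Training as a Diffusion}

Let $W$ be a Brownian motion in $\bR^p$ for a filtration satisfying the usual conditions. The noise level $\eta=\eta_\alpha>0$ may depend on $\alpha$. SGLD is a continuous solution of
\begin{equation}\label{eq:sde}
d\omega_t=-\frac1\alpha g(\omega_t)\,dt+\frac{\sqrt\eta}{\alpha}\sigma(\omega_t)\,dW_t,
\end{equation}
where $\sigma$ is the symmetric square root of the covariance matrix
\[
\Sigma(\omega):=\Cov_x\big(D^Th(\omega)\nabla\ell(x,\alpha h(\omega))\big),
\]
which is assumed finite. The generator of \eqref{eq:sde} acts on $V\in C^2(\bR^p)$ by
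\[
\cA V=-\frac1\alpha\langle g,\nabla V\rangle+\frac{\eta}{2\alpha^2}\Tr(\sigma^T\nabla^2V\sigma).
\]

\begin{remark}[The covariance]\label{rem:cov}
Our $\Sigma$ is the covariance of the SGD gradient, as in Remark 1 of \citet{oc}. They also describe it as the covariance of $\nabla\ell$, which is a $p\times p$ matrix only if $\dim\bF=p$. Theorems~\ref{th:main}--\ref{th:L1} cover that reading as well. Apart from continuity and Assumption~\ref{as:curv}, the only property of $\Sigma$ they use is that its range lies in the range of $D^Th$ on the ball $B$ defined below. When $\dim\bF=p$, the latter range is all of $\bR^p$ by \eqref{eq:kernel}.
\end{remark}

\section{Convergence of SGLD in the Lazy Training Regime}

We first recall the three assumptions of \citet{oc}.

\begin{assumption}\label{as:reg}
The loss and the model satisfy the following.
\begin{itemize}
\item For every $x$, the function $\ell(x,\cdot)$ is $m$-strongly convex and has a $\Lip(\nabla\ell)$-Lipschitz gradient.
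\item The Jacobian $Dh$ is Lipschitz, and $Dh(\omega_0)D^Th(\omega_0)$ is strictly positive definite.
\end{itemize}
\end{assumption}

The Lipschitz bounds make $\Sigma$ continuous. As in the proof of \citet[Theorem 1]{oc}, $\lambda^2>0$ denotes a lower bound for the kernel on the closed ball $B$ with center $\omega_0$ and radius $r:=\lambda/\Lip(Dh)$:
\begin{equation}\label{eq:kernel}
\|D^Th(\omega)y\|\ge\lambda\|y\|\qquad(\omega\in B,\ y\in\bF).
\end{equation}
Any such $\lambda$ is allowed. The standard choice is half the smallest singular value of $D^Th(\omega_0)$, which works because $\|Dh(\omega)-Dh(\omega_0)\|\le\lambda$ on $B$. We set
\[
\kappa:=m\lambda^2,\qquad \tau:=\inf\{t\ge0:\|\omega_t-\omega_0\|>r\}.
\]

\begin{assumption}\label{as:curv}
On $B$, we have $\dfrac{\eta}{2\alpha^2}\Tr(\sigma^T\nabla^2f\,\sigma)\le\kappa f$.
\end{assumption}

The original condition is divided by $f$ and stated on the open ball. The two forms are equivalent by continuity. Indeed, $f=0$ forces $\alpha h=h^\star$, which by \eqref{eq:kernel} cannot hold on a nonempty open subset of $B$.

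\begin{assumption}\label{as:swap}
For all $y\in\bF$, we have $\nabla R(y)=\bE_x[\nabla\ell(x,y)]$.
\end{assumption}

For completeness, we include the textbook consequences of strong convexity and smoothness.

\begin{lemma}[Regularity of $R$]\label{lem:R}
Under Assumptions~\ref{as:reg} and~\ref{as:swap}, we have $mI\preceq\nabla^2R\preceq LI$ with $L:=\Lip(\nabla R)<\infty$, and
\[
2m\bar R(y)\le\|\nabla R(y)\|^2\le2L\bar R(y),\qquad
\tfrac m2\|y-h^\star\|^2\le\bar R(y)\le\tfrac L2\|y-h^\star\|^2.
\]
\end{lemma}

\begin{proof}
Strong convexity and the Lipschitz bound on the gradient are preserved by averaging over $x$. By Taylor's formula, $R(y+v)$ lies between the two quadratics $R(y)+\langle\nabla R(y),v\rangle+\frac c2\|v\|^2$ with $c=m$ and $c=L$. Minimizing over $v$ gives the first pair of inequalities. Expanding at $h^\star$ gives the second.
\end{proof}

We can now prove the main theorem.

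\begin{theorem}[Convergence of SGLD]\label{th:main}
Under Assumptions~\ref{as:reg}--\ref{as:swap}, every bounded stopping time $\rho\le\tau$ satisfies $\bE[e^{\kappa\rho}f(\omega_\rho)]\le f_0$. In particular, for all $t\ge0$,
\begin{equation}\label{eq:main}
\bE\big[\bar R(\alpha h(\omega_t))\one_{\{t\le\tau\}}\big]\le\bar R(\alpha h(\omega_0))\exp(-m\lambda^2t).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
On $B$, Assumption~\ref{as:curv} gives the first of the following inequalities, and \eqref{eq:kernel} with Lemma~\ref{lem:R} gives the second:
\begin{equation}\label{eq:key}
\cA f\le\kappa f-\|g\|^2,\qquad \|g\|^2\ge2\kappa f.
\end{equation}
Hence $\kappa f+\cA f\le0$ on $B$. Apply It\^o's formula to $e^{\kappa s}f(\omega_s)$ up to time $\rho$. Since $B$ is compact, the stochastic integral has a bounded integrand and mean zero. Therefore
\[
\bE[e^{\kappa\rho}f(\omega_\rho)]=f_0+\bE\int_0^\rho e^{\kappa s}(\kappa f+\cA f)(\omega_s)\,ds\le f_0 .
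\]
Taking $\rho=t\wedge\tau$ and using $f\ge0$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Scope of the theorem]
\citet{oc} attach the condition $t<\tau$ to their bound. Since $\tau$ is random, this condition belongs inside the expectation, which is how they use it in their Remark 3 and in the proof of their Theorem 3. If $t<\tau$ almost surely, the indicator can be dropped. Our proof also works when $B$ is replaced by any compact neighborhood of $\omega_0$ on which \eqref{eq:kernel} and Assumption~\ref{as:curv} hold. It therefore covers the layerwise exit time that they use for deep networks.
\end{remark}

Their Corollary 3 follows at once.

\begin{corollary}[Convergence of the predictor]
Under Assumptions~\ref{as:reg}--\ref{as:swap},
\[
\bE\big[\|\alpha h(\omega_t)-h^\star\|^2\one_{\{t\le\tau\}}\big]\le\frac Lm\|h^\star\|^2\exp(-m\lambda^2t).
\]
\end{corollary}

\begin{proof}
Apply the second pair of inequalities in Lemma~\ref{lem:R} to the two sides of \eqref{eq:main}.
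\end{proof}

We turn to the exit time, for which we need to bound the size of the noise. The noise acts only in directions that change the output to first order. In those directions $f$ has large positive curvature, so Assumption~\ref{as:curv} forces the noise to be small. This argument is valid as long as the gap is at most
\[
b:=\frac{(\alpha rm\lambda)^2}{8L}.
\]

\begin{lemma}[Curvature controls the noise]\label{lem:noise}
Under Assumptions~\ref{as:reg}--\ref{as:swap}, we have $\eta\Tr\Sigma\le4f$ on $B\cap\{f\le b\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix a point of this set and a column $v$ of $\sigma$. Then $v$ lies in the range of $\Sigma$, so $v=D^Th\,y$ for some $y\in\bF$. By \eqref{eq:kernel}, $\|v\|^2=\langle y,Dh\,v\rangle\le\lambda^{-1}\|v\|\|Dh\,v\|$, and thus $\|Dh\,v\|\ge\lambda\|v\|$. Lemma~\ref{lem:R} also gives $\Lip(Dh)\|\nabla R(\alpha h)\|\le(\lambda/r)\sqrt{2Lb}=\alpha\kappa/2$. By the chain rule,
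\[
v^T\nabla^2f\,v=\alpha^2\langle Dh\,v,\nabla^2R(\alpha h)Dh\,v\rangle+\alpha\langle\nabla R(\alpha h),D^2h[v,v]\rangle
\ge\Big(\alpha^2\kappa-\frac{\alpha^2\kappa}2\Big)\|v\|^2.
\]
Summing over the columns and using Assumption~\ref{as:curv} yields $\frac14\eta\kappa\Tr\Sigma\le\kappa f$.
\end{proof}

Accordingly, we define
\[
\zeta:=\tau\wedge\inf\{t\ge0:f(\omega_t)\ge b\},\qquad
\varepsilon_\alpha:=\frac{4L\|h^\star\|}{\alpha rm\lambda}.
\]
By Lemma~\ref{lem:R}, $4f_0/b\le\varepsilon_\alpha^2$. We will reuse the identity from the proof of Theorem~\ref{th:main}, which is Dynkin's formula. For the same reason as there, every $V\in C^2$, $\theta\in\bR$ and bounded stopping time $\rho\le\tau$ satisfy
\begin{equation}\label{eq:dynkin}
\bE[e^{\theta\rho}V(\omega_\rho)]=V(\omega_0)+\bE\int_0^\rho e^{\theta s}(\theta V+\cA V)(\omega_s)\,ds.
\end{equation}

\begin{theorem}[Conservation of the lazy regime]\label{th:exit}
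Under Assumptions~\ref{as:reg}--\ref{as:swap},
\[
\bP\big(\|\omega_t-\omega_0\|>r\text{ for some }t\ge0\big)\le\bP(\zeta<\infty)\le\varepsilon_\alpha^2=\cO(\alpha^{-2}).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:exit}]
The first inequality holds because $\zeta\le\tau$. For the second, we may assume $f_0<b$, since otherwise $\varepsilon_\alpha>1$. Fix $t$ and let $\rho=t\wedge\zeta$.

By \eqref{eq:key}, $\frac\kappa2f+\cA f\le-\frac14\|g\|^2$ on $B$. The Cauchy--Schwarz inequality, followed by \eqref{eq:dynkin} with $V=f$ and $\theta=\kappa/2$, bounds the drift:
\begin{equation}\label{eq:drift}
\bE\Big(\int_0^\rho\|g(\omega_s)\|\,ds\Big)^2\le\frac2\kappa\,\bE\int_0^\rho e^{\kappa s/2}\|g(\omega_s)\|^2ds\le\frac{8f_0}\kappa.
\end{equation}
The It\^o isometry, Lemma~\ref{lem:noise} and \eqref{eq:main} bound the noise:
\begin{equation}\label{eq:noise}
\bE\Big\|\sqrt\eta\int_0^\rho\sigma(\omega_s)\,dW_s\Big\|^2\le4\,\bE\int_0^\rho f(\omega_s)\,ds\le\frac{4f_0}\kappa.
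\end{equation}
Hence $\alpha^2\bE\|\omega_\rho-\omega_0\|^2\le24f_0/\kappa$. Theorem~\ref{th:main} also gives $\bE f(\omega_\rho)\le f_0$. On $\{\zeta\le t\}$, either $\|\omega_\rho-\omega_0\|=r$ or $f(\omega_\rho)=b$. By Markov's inequality and $m\le L$,
\[
\bP(\zeta\le t)\le\frac{24f_0}{\kappa\alpha^2r^2}+\frac{f_0}b\le\frac{4f_0}b\le\varepsilon_\alpha^2.
\]
Now let $t\to\infty$.
\end{proof}

Theorem~\ref{th:exit} improves the order $\alpha^{-1}$ in Theorem 2 and Corollary 4 of \citet{oc}. Their explicit constant is discussed in Appendix~\ref{app:comparison}.

So far, the solution has been used only up to time $\tau$. The last result concerns its behavior afterwards and, like the original statement, presupposes that it exists on $[0,T]$.

\begin{theorem}[$L^1$-convergence of SGLD]\label{th:L1}
Suppose that Assumptions~\ref{as:reg}--\ref{as:swap} hold, and that the inequality in Assumption~\ref{as:curv} holds on all of $\bR^p$. Put $K:=4L(\|Dh(\omega_0)\|+\lambda)^2$. Then, for $0\le t\le T$,
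\[
\bE[\bar R(\alpha h(\omega_t))]\le f_0\big(e^{-\kappa t}+\varepsilon_\alpha e^{(\kappa+K)T}\big)=f_0\exp(-m\lambda^2t)+\cO(\alpha^{-1}),
\]
where the implied constant depends on $T$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:L1}]
By \eqref{eq:main}, the event $\{\zeta\ge t\}$ contributes at most $f_0e^{-\kappa t}$. To treat its complement, let $\rho=t\wedge\zeta$. On $B$, Lemma~\ref{lem:R} gives $\|g\|^2\le Kf/2$. On $B\cap\{f\le b\}$, Lemma~\ref{lem:noise} then yields
\[
\cA(f^2)=2f\cA f+\eta\,g^T\Sigma g\le\eta\Tr(\Sigma)\|g\|^2\le2Kf^2.
\]
Thus \eqref{eq:dynkin} with $V=f^2$ and $\theta=-2K$ gives $\bE[f(\omega_\rho)^2]\le e^{2Kt}f_0^2$. This also holds if $f_0\ge b$, because then $\rho=0$.

The global hypothesis gives $\cA f\le\kappa f$ on $\bR^p$. By It\^o's formula, $e^{-\kappa s}f(\omega_s)$ is a nonnegative local supermartingale, and hence a supermartingale. Optional stopping, the Cauchy--Schwarz inequality and Theorem~\ref{th:exit} give
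\[
\bE[f(\omega_t)\one_{\{\zeta<t\}}]\le e^{\kappa t}\,\bE[f(\omega_\rho)\one_{\{\zeta<t\}}]\le e^{(\kappa+K)t}f_0\,\varepsilon_\alpha.\qedhere
\]
\end{proof}

\begin{remark}
Besides having a smaller error in $\alpha$, this statement differs from Theorem 3 of \citet{oc} in two ways. It restores the factor $f_0$, which is needed already at $t=0$. It also includes the global curvature hypothesis, which cannot be omitted by Proposition~\ref{prop:example}. Neither change concerns the main theorem.
\end{remark}

\section{Conclusion}

Exponential convergence of SGLD in the lazy regime follows from the inequality $\cA f\le-\kappa f$ and one use of It\^o's formula. Changing the weight in that computation bounds the exit probability, and changing the test function to $f^2$ controls the gap at the stopping time $\zeta$. It would be useful to find conditions outside the ball, verifiable for neural networks, that make the error in Theorem~\ref{th:L1} uniform in time.

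\appendix

\section{Comparison to Prior Work}\label{app:comparison}

\textbf{The main theorem.} The proof in \citet{oc}, following \citet{ln}, uses the same two pointwise estimates as \eqref{eq:key}. Before it can apply them, it has to
\begin{enumerate}
\item restrict to times at which $f(\omega_t)>0$, for which \citet{ln} introduce a second stopping time and an absorption lemma;
\item compute the gradient and Hessian of $\log f$ and the resulting four-term stochastic differential;
\item identify one of these terms with the quadratic variation of another;
\item exponentiate, and control the expectation of a stochastic exponential whose integrand has $f$ in its denominator.
\end{enumerate}
Our proof removes all four steps and adds none. The logarithmic method also gives a pathwise formula for the gap, which \citet{ln} use to bound its Lyapunov exponent. A bound in expectation does not need that formula.

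\medskip\noindent
\textbf{The exit probability.} \citet{ln} assume a bound on $\eta\Tr\Sigma/f$ separately from their curvature condition. \citet{oc} state the bound
\[
S:=\frac1{\alpha r}\Big(\frac{\|Dh(\omega_0)\|L}{m^{3/2}\lambda^2}+\frac{\Lip(\nabla\ell)}{m\lambda}\Big)\sqrt L\,\|h^\star\|.
\]
For the standard choice of $\lambda$, we have $\|Dh(\omega_0)\|\ge2\lambda$, so the bound in Theorem~\ref{th:exit} is at most $4S^2$.

Their derivation of $S$ uses the estimate
\begin{equation}\label{eq:extra}
\eta\Tr\Sigma\le\Lip(\nabla\ell)^2\|\alpha h-h^\star\|^2.
\end{equation}
They obtain it for the second reading of $\Sigma$ in Remark~\ref{rem:cov}, implicitly taking $\eta\le1$ and $\nabla\ell(x,h^\star)=0$ almost surely. If \eqref{eq:extra} is granted on $B$, our argument needs neither Lemma~\ref{lem:noise} nor the level $b$. Take $\rho=t\wedge\tau$. Then \eqref{eq:drift} is unchanged, and by Lemma~\ref{lem:R}, \eqref{eq:noise} holds with $2\Lip(\nabla\ell)^2/m$ in place of $4$. The triangle inequality in $L^2$, Markov's inequality and $f_0\le L\|h^\star\|^2/2$ give
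\[
\bP(\tau<\infty)^{1/2}\le\frac1{\alpha r}\Big(\frac2{\sqrt m\,\lambda}+\frac{\Lip(\nabla\ell)}{m\lambda}\Big)\sqrt L\,\|h^\star\|.
\]
For the standard choice of $\lambda$, the right-hand side is at most $S$. Hence $\bP(\tau<\infty)\le\min\{1,S^2\}\le S$, which recovers their constant.

\section{A Counterexample for the Unstopped Dynamics}\label{app:example}

The following example shows that Assumptions~\ref{as:reg}--\ref{as:swap} alone do not bound the expected gap after the exit time. It is not used in any of the proofs above.

\begin{proposition}[Failure of the $L^1$ bound under local assumptions]\label{prop:example}
Let $p=1$, $\bF=\bR$, $\omega_0=0$, and
\[
h(\omega)=\omega(1+\omega^2)^{1/8},\qquad \ell(x,y)=\frac x2(y+1)^2,\qquad x\sim\mathrm{Unif}\{1,3\}.
\]
There is $\eta>0$ such that, for every $\alpha\ge1$, Assumptions~\ref{as:reg}--\ref{as:swap} hold, $f_0=1$, and \eqref{eq:sde} has a unique global solution, but
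\[
\int_0^T\bE[\bar R(\alpha h(\omega_t))]\,dt=\infty\qquad\text{for every }T>0.
\]
\end{proposition}

We use a criterion of \citet{ds}, in the form given by \citet[Corollary 4.3 and the remark after it]{mu}. Let $s:(0,\infty)\to(0,\infty)$ be continuous, and let $Y$ solve $dY_t=s(Y_t)\,dW_t$ from a constant $Y_0>0$, stopped if it hits zero. If $\int_1^\infty y\,s(y)^{-2}dy<\infty$, then $Y$ is a strict local martingale on every interval $[0,T]$. That is, $\bE[Y_T]<Y_0$ for every $T>0$.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
We have $h'\ge1$, and $h''$ is bounded. Assumptions~\ref{as:reg} and~\ref{as:swap} therefore hold with $m=1$, and we may take $\lambda=1/2$. Put $G=h'\cdot(h+1/\alpha)$. Then
\[
f=(\alpha h+1)^2,\qquad g=2\alpha G,\qquad \Sigma=(h')^2f,\qquad f''=2\alpha^2G'.
\]
Assumption~\ref{as:curv} follows if $\eta(h')^2G'\le\kappa$ on $B$. Since $(h')^2G'$ is bounded on $B$ uniformly in $\alpha\ge1$, one sufficiently small $\eta$ works for all such $\alpha$.

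Fix $\alpha\ge1$ and let $\omega^\star<0$ be the unique zero of $G$. Put $z_t=\omega_t-\omega^\star$ and $a(z)=G(\omega^\star+z)$. The coefficients of \eqref{eq:sde} are locally Lipschitz and vanish at $\omega^\star$. By pathwise uniqueness, $z$ stays nonnegative, and
\[
dz_t=-2a(z_t)\,dt+\sqrt\eta\,a(z_t)\,dW_t.
\]
Here $a>0$ on $(0,\infty)$. As $z\to\infty$, we have $a(z)\sim\frac54z^{3/2}$ and $f(\omega^\star+z)\sim\alpha^2z^{5/2}$. For $N>z_0$, let $T_N$ be the hitting time of $N$. The drift is nonpositive, so $\bP(T_N\le T)\le z_0/N$, and there is no explosion.

Suppose that $\int_0^T\bE f(\omega_t)\,dt<\infty$ for some $T>0$. The function $V=(1+z)^{3/2}$ satisfies
\[
\cA V\le\tfrac38\eta\,a(z)^2(1+z)^{-1/2}\le C\big(1+f(\omega^\star+z)\big)\qquad(z\ge0)
\]
for some constant $C$. It\^o's formula up to $T\wedge T_N$ then gives $\sup_N\bE[z_{T\wedge T_N}^{3/2}]<\infty$.

Define $d\bQ=Z\,d\bP$ with $Z=\exp(2W_T/\sqrt\eta-2T/\eta)$. By Girsanov's theorem, $\widetilde W_t=W_t-2t/\sqrt\eta$ is a $\bQ$-Brownian motion on $[0,T]$, and $dz_t=\sqrt\eta\,a(z_t)\,d\widetilde W_t$. In particular, $\bE_\bQ[z_{T\wedge T_N}]=z_0$. H\"older's inequality gives
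\[
\sup_N\bE_\bQ\big[z_{T\wedge T_N}^{5/4}\big]\le\bE[Z^6]^{1/6}\sup_N\bE\big[z_{T\wedge T_N}^{3/2}\big]^{5/6}<\infty.
\]
The variables $z_{T\wedge T_N}$ are therefore uniformly integrable under $\bQ$, and so $\bE_\bQ[z_T]=z_0$. But $z/a(z)^2\sim\frac{16}{25}z^{-2}$ is integrable at infinity, so the criterion above gives $\bE_\bQ[z_T]<z_0$. This is a contradiction.
\end{proof}

\end{document}
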